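# Time-variant Transfer Learning: Minimax Regret and Growth of Fisher Volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** In time-variant transfer learning, a learner meets a long sequence of tasks, receives $n$ samples from each, and knows that consecutive tasks are related. Existing regret expansions keep the number of tasks fixed. We determine the minimax regret when this number is unbounded. Suppose that consecutive parameters in $\mathbb R^d$ satisfy $c$ smooth nondegenerate equations, together with arbitrary compact constraints. Then the minimax log-loss regret per task is
$$\frac{d-c}{2}\log\frac{n}{2\pi e}+\Gamma+o(1),$$
where $\Gamma$ is the exponential growth rate of the Fisher volume of the admissible parameter sequences. For unrelated tasks this is the Clarke–Barron theorem. When each task determines the next, it becomes the equality of topological entropy and volume growth for $C^\infty$ maps, of which we obtain a short proof. The formula also covers the case where the learner is not told which parameters are shared. It is false under every finite order of smoothness.

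## I. Introduction

Wu, Manton, Aickelin and Zhu [1], [2] study transfer learning as a problem of universal prediction. In their time-variant model the target changes from one episode to the next, and consecutive targets have some parameters in common. They bound the regret of a mixture strategy that uses the source and the preceding episode. Their bound is asymptotic in the number $n$ of samples per episode, with the number $k$ of episodes fixed. This leaves open the long-run cost of learning a changing target, and the way in which that cost depends on the prior knowledge.

There is a natural guess. The admissible sequences $(\theta_1,\dots,\theta_k)$ form a parametric family. For fixed $k$, Clarke and Barron [3] express the minimax regret of such a family through its dimension and its Fisher volume. One would like to divide their formula by $k$ and let $k$ grow.

The obstacle is that this family can have features of size exponentially small in $k$, while the data resolve only distances of order $n^{-1/2}$. Tight folds carry volume that the data cannot see. Thin spikes are visible in the data but carry almost no volume. The guess could therefore fail in either direction, and it does fail for constraints with finitely many derivatives. We prove that it is correct for $C^\infty$ constraints.

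Several lines of work are related. Merhav [4] found the leading term of the redundancy for piecewise constant parameters. Kumar et al. [5] bound the regret of continual learning by entropy and rate-distortion quantities. Lindenstrauss and Tsukamoto [6] identify the leading logarithmic term of the rate-distortion function of a dynamical system. Closest to our argument is the relation between topological entropy and volume growth for a single map, due to Przytycki [7], Yomdin [8], Newhouse [9] and Kozlovski [10]. Gromov [11] introduced the volume of the orbit manifold for this purpose. In those results the manifold has fixed dimension. Here its dimension grows linearly in $k$, so losing a constant factor per dimension would destroy the answer.

Our contributions are the following.

- We determine the minimax regret per episode up to $o(1)$, for every horizon $k\gg\log n$, and give a mixture strategy that attains it.
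- We control the folds by a rank argument that counts the solutions of a large smooth system. It replaces the semialgebraic reparametrization in Yomdin's proof and applies in growing dimension.
- We show that under a deterministic law of change the regret per episode tends to the topological entropy, and that infinite smoothness cannot be dropped from the main theorem.
- For finite alphabets, we show that one learner attains the optimal long-run regret under every constraint, without knowing the constraint.

## II. Problem formulation and main results

In episode $l=1,\dots,k$ the learner sequentially predicts $n$ independent samples from $P_{\theta_l}$ under the logarithmic loss. Episodes are independent given $\boldsymbol\theta=(\theta_1,\dots,\theta_k)$. We write $\mathbf Z$ for all the data and $P^n_{\boldsymbol\theta}$ for their law. Logarithms are natural.

**Assumption 1 (Regular Family).** The set $\Lambda\subseteq\mathbb R^d$ is open and convex. The densities $P_\theta(z)$, $\theta\in\Lambda$, are positive and $C^3$ in $\theta$. The following hold on each compact $\mathcal K\subset\Lambda$.

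1. The derivatives of $\log P_\theta(z)$ of orders one to three are bounded by a function $F(z)$ with $\sup_{\theta\in\mathcal K}\mathbb E_\theta F^4<\infty$.
2. The score has mean zero and covariance $I(\theta)=-\mathbb E_\theta\nabla^2\log P_\theta$, which is positive definite and Lipschitz.
3. There are estimators from $n$ samples for which $\sqrt n(\hat\theta-\theta)$ has mean tending to zero, covariance tending to $I(\theta)^{-1}$ and bounded fourth moment, uniformly on $\mathcal K$.

These are standard conditions. They hold, for example, in minimal exponential families.

The prior knowledge is a compact set $S\subset\Lambda\times\Lambda$ of allowed transitions. For any set $U$ of transitions, put
$$U_k=\{\boldsymbol\theta\in\Lambda^k:(\theta_{l-1},\theta_l)\in U\text{ for }2\le l\le k\}.$$
We let $U_1$ be the set of parameters that occur in some pair of $U$.

**Assumption 2 (Smooth Prior Knowledge).** Let $0\le c\le d$ and $p=d-c$. The set $S$ is a finite union of compact sets $S^a$, each contained in a *sheet*
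$$\Sigma^a=\{(\theta,\theta')\in\Omega^a:G^a(\theta,\theta')=0\}.$$
Here $\Omega^a\subseteq\Lambda\times\Lambda$ is open, $G^a:\Omega^a\to\mathbb R^c$ is $C^\infty$, and $\partial G^a/\partial\theta'$ has rank $c$. For $a\ne a'$ and every $\theta$, the set $\{\theta':(\theta,\theta')\in\Sigma^a\cap\Sigma^{a'}\}$ has $p$-dimensional Hausdorff measure zero. Finally, $S_k\neq\emptyset$ for all $k$.

Thus each task inherits $c$ degrees of freedom and has $p$ new ones. Sharing $c$ coordinates, as in [1], corresponds to $G(\theta,\theta')=(\theta'_i-\theta_i)_{i\le c}$. Using one sheet for each choice of $c$ coordinates allows the shared set to be unknown and to change over time. No regularity is required of $S^a$ within its sheet.

**Definition 1 (Minimax Regret).** A sequential predictor is the same thing as a joint law $Q$ for $\mathbf Z$, and its expected regret is $D_{\rm KL}(P^n_{\boldsymbol\theta}\|Q)$. Define
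$$\mathcal R_S(k,n)=\inf_Q\sup_{\boldsymbol\theta\in S_k}D_{\rm KL}(P^n_{\boldsymbol\theta}\|Q),\qquad \bar{\mathcal R}_S(n)=\lim_{k\to\infty}\frac{\mathcal R_S(k,n)}k .$$

Restarting a predictor shows that $\mathcal R_S(k,n)$ is subadditive in $k$. Hence the limit exists and equals the infimum over $k$.

### A. Minimax Regret per Episode

A *neighborhood* of $S$ is a set $U=\bigcup_aU^a$, where $U^a\supseteq S^a$ is open in $\Sigma^a$ and has compact closure in $\Sigma^a$. Then $U_k$ is a finite union of manifolds of dimension $kp+c$. We write $\operatorname{Vol}$ for volume with respect to the Fisher metric $\sum_l d\theta_l^\top I(\theta_l)\,d\theta_l$.

**Definition 2 (Volume Growth).**
$$\Gamma(S)=\inf_U\ \limsup_{k\to\infty}\frac1k\log\operatorname{Vol}(U_k)\in[-\infty,\infty),$$
where $U$ ranges over the neighborhoods of $S$.

**Theorem 1 (Minimax Regret for Time-variant Targets).** *Under Assumptions 1 and 2, if $n\to\infty$ and $k/\log n\to\infty$, then*
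$$\frac{\mathcal R_S(k,n)}k-\frac p2\log\frac n{2\pi e}\ \longrightarrow\ \Gamma(S).\tag{1}$$
*The same holds with $\bar{\mathcal R}_S(n)$ in place of $\mathcal R_S(k,n)/k$. The lower bound in (1) holds uniformly over all $k\ge1$.*

All proofs are in the Appendix.

**Remark 1.** The upper bound is attained by a mixture strategy that restarts after $T$ episodes, where $T$ is a large multiple of $\log n$. Its prior allows the constraint to be violated by roughly $n^{-1/2}$ once every $\sqrt T$ episodes. On this thickened set it is the Jeffreys prior. The thickening gives enough mass to the spikes. We make no claim about computational cost or about the speed of convergence in (1).

**Remark 2.** Suppose that $m$ source samples are also available, with source parameter in a compact set. They can be coded with regret $O(\log m)$. By the chain rule and data processing, they lower $\mathcal R_S(k,n)$ by at most $O(\log m)$. So (1) is unchanged when $k\gg\log m$.

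### B. Deterministic Drift and the Role of Smoothness

The strongest prior knowledge is a law $\theta_l=f(\theta_{l-1})$. Then no task has a new parameter, yet the regret can grow linearly in $k$.

**Proposition 1 (Deterministic Drift).** *Let Assumption 1 hold, and let $S$ be the graph of a continuous self-map $f$ of a compact subset of $\Lambda$. Then $\bar{\mathcal R}_S(n)\le h_{\rm top}(f)$ for every $n$, and $\bar{\mathcal R}_S(n)\to h_{\rm top}(f)$, the topological entropy of $f$.*

**Remark 3.** If $f$ is $C^\infty$, Theorem 1 and Proposition 1 give $h_{\rm top}(f)=\Gamma(S)$. This is a form of the entropy–volume identity of [7]–[10]. None of those results is used in our proof.

**Proposition 2 (Finite Smoothness Is Not Enough).** *For every integer $r\ge1$ there is a constraint $S$ for the family $\mathcal N(\theta,1)$ that satisfies Assumption 2 with $p=0$ and with $C^r$ in place of $C^\infty$, such that $\Gamma(S)>0$ and $\bar{\mathcal R}_S(n)=0$ for all $n$.*

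### C. Unknown Constraints

**Proposition 3 (One Learner for All Constraints).** *Suppose that the sample space is finite, and fix $n$. There is a predictor $Q$, depending on neither $S$ nor $k$, such that for every compact $S$ with all $S_k$ nonempty,*
$$\lim_{k\to\infty}\frac1k\sup_{\boldsymbol\theta\in S_k}D_{\rm KL}(P^n_{\boldsymbol\theta}\|Q)=\bar{\mathcal R}_S(n).$$

So the long-run regret in (1) can be attained even when the relation between tasks is unknown. Taking $S=\mathcal K\times\mathcal K$ shows that this learner's worst-case rate is also no greater than that of learning each task separately.

## III. Examples

**Unrelated tasks.** For $S=\mathcal K\times\mathcal K$ we have $p=d$ and $\Gamma=\log\int_{\mathcal K}\sqrt{\det I(\theta)}\,d\theta$. This is the formula of [3].

**Fixed common parameters.** Write $\theta=(\theta_c,\theta_r)\in\mathcal K_c\times\mathcal K_r$, and let $\theta_c\in\mathbb R^c$ be common to all episodes. Let $I_r$ be the Fisher matrix of $\theta_r$, and let $\Delta$ be its Schur complement in $I$. The determinant of the metric on $S_k$ is
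$$\det\Big(\sum_l\Delta(\theta_l)\Big)\prod_l\det I_r(\theta_l).$$
The first factor has order $k^c$, so
$$\Gamma=\max_{\theta_c\in\mathcal K_c}\log\int_{\mathcal K_r}\sqrt{\det I_r(\theta_c,\theta_r)}\,d\theta_r .$$
The accounting in [1] charges each episode $\frac12\log\det\big(\mathrm{Id}+\Delta(\theta_l)\Delta(\theta_{l-1})^{-1}\big)$ for parameters inherited from its predecessor. In this example no such charge appears in the minimax rate.

**Unknown common parameters.** Take the family $\mathcal N(\theta,\mathrm{Id}_2)$ with $\theta\in[0,1]^2$. Consecutive tasks share one coordinate, and the learner is not told which. A maximal run of $j$ transitions that keep the same coordinate contributes a factor $\sqrt{j+1}$ to the volume. Summing over all sequences of runs gives
$$\bar{\mathcal R}_S(n)=\frac12\log\frac n{2\pi e}+\log\lambda+o(1),\qquad\sum_{j\ge1}\sqrt{j+1}\,\lambda^{-j}=1,$$
so that $\lambda\approx2.597$.

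**Chaotic drift.** For $\mathcal N(\theta,1)$ and $\theta_l=4\theta_{l-1}(1-\theta_{l-1})$ on $[0,1]$, the regret per episode tends to $\log2$. Although the law of change is known exactly, every new task costs one bit.

## Appendix

### A. Preliminaries

Parts A–C treat a single sheet $\Sigma=\{G=0\}$, and Part D treats several.

Fix a neighborhood $U^0$ of $S$ and a compact set $\Omega_0\subset\Omega$ whose interior contains the closure of $U^0$. It suffices to consider neighborhoods $U\subseteq U^0$. Constants $C\ge1$ depend only on the family, $G$ and $\Omega_0$, and further dependence is shown by subscripts. Let $v_j$ be the volume of the unit ball of $\mathbb R^j$. Put
$$\mathbf G(\boldsymbol\theta)=(G(\theta_{l-1},\theta_l))_{l=2}^k,\qquad D=kp+c.$$

**Lemma 1.** *Consider sequences whose consecutive pairs lie in $\Omega_0$.*

*(i) The $j$-th derivative of $\mathbf G$ has norm at most $C_j$, for each $j\ge1$.*

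*(ii) The $(k-1)c$ singular values $s_i$ of $\mathbf G'$ satisfy*
$$\prod_is_i\ge C^{-k},\qquad \sum_i\log_+(1/s_i)\le Ck,\qquad \min_is_i\ge C^{-k}.$$

*(iii) On $U^0_k$ we have $d\operatorname{Vol}\le C^k\,d\theta_1\prod_{l\ge2}d\mathcal H^p(\theta_l)$, where $\mathcal H^p$ is Hausdorff measure on $\{\theta_l:G(\theta_{l-1},\theta_l)=0\}$. In particular $\operatorname{Vol}(U^0_k)\le C^k$.*

*Proof.* Each $\theta_l$ occurs in at most two blocks of equations, which gives (i).

Write $G_2=\partial G/\partial\theta'$. The rows of $\mathbf G'$ for transition $l$ have component $G_2$ in the coordinates $\theta_l$, and all earlier rows vanish in those coordinates. Gram–Schmidt in time order gives
$$\det(\mathbf G'\mathbf G'^\top)\ge\prod_l\det(G_2G_2^\top)\ge C^{-k}.$$
Together with $s_i\le C$, this proves (ii).

By the coarea formula, Euclidean volume on $U^0_k$ has density $\big[\det(\mathbf G'\mathbf G'^\top)/\prod_l\det(G_2G_2^\top)\big]^{1/2}\le C^k$ with respect to the measure in (iii). Fisher volume and Euclidean volume differ by a factor of at most $C^k$. ∎

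### B. Lower Bound in Theorem 1

A *box* is a product $B=\prod_{l\le k}B_l$ of cubes of side $\epsilon$ that meets $U^0_k$. Let $2B_l$ be the concentric cube of twice the side. We take $\epsilon$ so small that $2B_{l-1}\times2B_l\subset\Omega_0$. Let $|\cdot|_B$ be the Euclidean norm given by the Fisher metric at the center of $B$, and let $x\in\mathbb R^{dk}$ be orthonormal affine coordinates for it.

The next lemma is the key step. It combines two classical devices. The Bezoutian of a system is diagonal on the roots of the system, and a diagonal matrix with large entries is far from every matrix of low rank (compare [12]).

**Lemma 2 (Counting Solutions).** *Let $0<q\le1/4$ and $\delta>0$. Let $W$ be a $D\times dk$ matrix with rows $W_i$, and let $w\in\mathbb R^D$. The number of zeros in $B$ of $f(x)=(\mathbf G(x),Wx+w)$ at which $|\det f'|\ge\delta$ is at most*
$$4\,(C^q+C_q\epsilon^q)^{2ck}\Big(\delta^{-1}\prod_i|W_i|\Big)^{2q}.$$

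*Proof.* For $x,y\in B$ let $M(x,y)=\int_0^1f'(y+t(x-y))\,dt$, so that $f(x)-f(y)=M(x,y)(x-y)$. If $x\ne y$ are zeros of $f$, then $\det M(x,y)=0$. Also $M(x,x)=f'(x)$. Hence, for any $N$ distinct zeros $x_1,\dots,x_N$ of the stated kind, the matrix
$$\big(\delta^{-1}\det M(x_i,x_j)\big)_{i,j\le N}\tag{2}$$
is diagonal, with diagonal entries of modulus at least one.

A row of $M$ that comes from $\mathbf G$ is a smooth function of $4d$ variables. Rescale these variables by $\epsilon$. The row then differs from its value at the center by a function whose derivatives of each fixed order are $O(\epsilon)$. Multiply this difference by a fixed cutoff, equal to one on the cubes and supported in the doubled cubes, and expand it in a Fourier series. The coefficients decay faster than any power. So on $B\times B$ the row equals
$$\sum_\alpha a_\alpha\,e_\alpha(x)\,\tilde e_\alpha(y),\qquad\sum_\alpha|a_\alpha|^q\le C^q+C_q\epsilon^q,$$
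with constant complex vectors $a_\alpha$ and scalar functions $e_\alpha,\tilde e_\alpha$ of modulus one.

The remaining rows of $M$ are the constant vectors $W_i$. Multilinearity and Hadamard's inequality give
$$\delta^{-1}\det M(x,y)=\sum_\beta b_\beta\,e_\beta(x)\,\tilde e_\beta(y),$$
again with functions of modulus one, where
$$\sum_\beta|b_\beta|^q\le\Xi:=(C^q+C_q\epsilon^q)^{ck}\Big(\delta^{-1}\prod_i|W_i|\Big)^q .$$

Put $\lambda=(2\Xi/N)^{1/q}$. At most $N/2$ terms have $|b_\beta|>\lambda$. Each has rank one, so their contribution to (2) is a singular matrix. The other terms contribute at most $\lambda^{1-q}\Xi=\lambda N/2$ to each entry, and hence a matrix of operator norm at most $\lambda N^2/2$.

The matrix (2) is at operator distance at least one from every singular matrix. Therefore $\lambda\ge N^{-2}$. It follows that $2\Xi/N\ge N^{-2q}\ge N^{-1/2}$, that is, $N\le4\Xi^2$. ∎

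We now turn this count into a volume bound with the sharp constant, using the Gaussian form of Crofton's formula (compare [13]).

**Lemma 3 (Local Volume).** *For each $\eta>0$ and all sufficiently small $\epsilon$, the following holds for all $k\ge2$, all boxes $B$, all $z\in\mathbb R^{dk}$ and all $R>0$:*
$$\operatorname{Vol}\big(U^0_k\cap B\cap\{|\boldsymbol\theta-z|_B\le R\}\big)\le C_\eta\,e^{\eta k}\,v_DR^D .$$

*Proof.* Call the set $X$, and center the coordinates $x$ at $z$. Its Fisher volume is at most $(1+C\epsilon)^D$ times its Euclidean volume $|X|$ in these coordinates.

Let $W$ have independent standard Gaussian entries. Independently let $w\sim\mathcal N(0,t^2\mathrm{Id}_D)$, with density $\varphi$, where $t=R/\sqrt D$. Let $J_W(x)$ be the absolute determinant of $W$ on the tangent space of $X$ at $x$. The expected absolute determinant of a $D\times D$ standard Gaussian matrix is
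$$m_D=D!\,v_D(2\pi)^{-D/2}.$$
It satisfies $m_D\ge(D/2e)^{D/2}$ and $m_Dv_D(2\pi)^{-D/2}\ge1/(D+1)$.

Put $\delta_0=m_D/(2\sqrt{D+1})$. Let $N$ be the number of points $x\in X$ with $Wx+w=0$ and $J_W(x)\ge\delta_0$. The area formula gives
$$\mathbb EN=\int_X\mathbb E\big[J_W(x)\,\mathbf 1\{J_W(x)\ge\delta_0\}\,\varphi(Wx)\big]\,dx .$$
The weight $\varphi(Wx)$ has mean
$$\big(2\pi(|x|^2+t^2)\big)^{-D/2}\ge e^{-1/2}(2\pi R^2)^{-D/2}.$$
After tilting by this weight, the rows of $W$ are independent centered Gaussians with covariance $\mathrm{Id}-xx^\top/(|x|^2+t^2)$. On the tangent space this covariance has determinant at least $1/(D+1)$. So the tilted mean of $J_W(x)$ is at least $2\delta_0$, and the indicator removes at most $\delta_0$. Consequently
$$|X|\le4(D+1)^{3/2}\,v_DR^D\,\mathbb EN.\tag{3}$$

Since $D\le dk$ and $(D/k)^{D/2}\ge e^{-k}$, we have $\delta_0\ge C^{-k}k^{D/2}$. At every counted point, Lemma 1 therefore gives
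$$|\det f'|=J_W(x)\det(\mathbf G'\mathbf G'^\top)^{1/2}\ge C^{-k}k^{D/2}.$$
Jensen's inequality gives $\mathbb E\prod_i|W_i|^{2q}\le(dk)^{qD}$. The powers of $k$ cancel in Lemma 2, and we obtain
$$\mathbb EN\le4\exp(Cqk+C_q\epsilon^qk).$$
Choose $q$ small, then $\epsilon$ small, and substitute in (3). ∎

*Proof of the lower bound.* Assume $\Gamma(S)>-\infty$ and fix $\eta>0$. We choose an integer $L\ge\max(2,c/\eta)$, then $\epsilon$ small, and then $n$ large. None of these choices depends on $U$ or $k$. Draw $\boldsymbol\theta$ from the normalized Fisher volume on $U_k$. Let $\hat\theta_l$ be the estimator of Assumption 1 in episode $l$.

*Step 1: the data nearly determine the box.* Partition $\mathbb R^d$ by a grid of side $\epsilon$, and let $B$ be the box containing $\boldsymbol\theta$. For a uniformly shifted grid, $\Pr(\hat\theta_l\notin B_l)\le C/(\epsilon\sqrt n)$. Fix a shift for which this holds on average over $l$. Each $B_l$ takes at most $C\epsilon^{-d}$ values. Fano's inequality and concavity give, for large $n$,
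$$H(B\mid\mathbf Z)\le\sum_lH(B_l\mid\hat\theta_l)\le\eta k.\tag{4}$$

*Step 2: a constrained estimator.* Given $B$, project each $\hat\theta_l$ onto $2B_l$. By the fourth moment bound, this preserves the limits in Assumption 1.

Split the episodes into groups of length $L$. Within a group, let $\mathbf G$ denote its internal equations. Let $A$ and $\mathbf I$ be their Jacobian and the Fisher matrix at the center of the box. Set
$$z=\hat{\boldsymbol\theta}-\mathbf I^{-1}A^\top(A\mathbf I^{-1}A^\top)^{-1}\mathbf G(\hat{\boldsymbol\theta}).$$
We have $\mathbf G(\hat{\boldsymbol\theta})=(A+O(\epsilon))(\hat{\boldsymbol\theta}-\boldsymbol\theta)$. Therefore
$$z-\boldsymbol\theta=(\Pi+O_L(\epsilon))(\hat{\boldsymbol\theta}-\boldsymbol\theta),$$
where $\Pi$ is the $\mathbf I$-orthogonal projection onto $\ker A$, a space of dimension $Lp+c$.

Each group thus contributes $Lp+c+O_L(\epsilon)+o(1)$ to $n\,\mathbb E|z-\boldsymbol\theta|_B^2$. On the fewer than $L$ remaining episodes take $z=\hat{\boldsymbol\theta}$. We obtain a function $z$ of $(B,\mathbf Z)$ with
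$$n\,\mathbb E|z-\boldsymbol\theta|^2_B\le k(p+2\eta)+C_L.\tag{5}$$

*Step 3: the mutual information.* Integrating Lemma 3 over the radius gives
$$\int_{U_k\cap B}e^{-n|\boldsymbol\theta-z|_B^2/2}\,d\operatorname{Vol}\le C_\eta e^{\eta k}(2\pi/n)^{D/2}.$$
Let $h$ denote differential entropy with respect to $\operatorname{Vol}$. The Gibbs inequality and (5) yield
$$h(\boldsymbol\theta\mid B,\mathbf Z)\le\frac D2\log\frac{2\pi}n+\frac{kp}2+2\eta k+C_\eta .$$
Now use (4) and $h(\boldsymbol\theta)=\log\operatorname{Vol}(U_k)$. Minimax regret is at least the mutual information under any prior, so
$$\mathcal R_{\bar U}(k,n)\ge\log\operatorname{Vol}(U_k)+\frac D2\log\frac n{2\pi}-\frac{kp}2-3\eta k-C_\eta .$$
Divide by $k$ and take the upper limit. By subadditivity, for every $k\ge1$,
$$\frac{\mathcal R_{\bar U}(k,n)}k\ge\bar{\mathcal R}_{\bar U}(n)\ge\frac p2\log\frac n{2\pi e}+\Gamma(S)-3\eta.\tag{6}$$

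*Step 4: shrinking $U$.* Fix $k$ and $n$. Take a predictor $Q$, a point $\boldsymbol\theta^0\in S_k$, and $Q'=(1-\alpha)Q+\alpha P^n_{\boldsymbol\theta^0}$ with $0<\alpha<1$. Then
$$D_{\rm KL}(P^n_{\boldsymbol\theta}\|Q')=D_{\rm KL}(P^n_{\boldsymbol\theta}\|P^n_{\boldsymbol\theta^0})+\mathbb E_{\boldsymbol\theta}\log(P^n_{\boldsymbol\theta^0}/Q').$$
The first term is continuous in $\boldsymbol\theta$ by Assumption 1. The second is upper semicontinuous by Fatou's lemma, because its integrand is at most $\log(1/\alpha)$.

As $\bar U$ decreases to $S$, the compact sets $\bar U_k$ decrease to $S_k$. Hence
$$\inf_U\mathcal R_{\bar U}(k,n)\le\sup_{S_k}D_{\rm KL}(P^n_{\boldsymbol\theta}\|Q)-\log(1-\alpha).$$
Optimize over $Q$ and let $\alpha\to0$. This shows that the lower bound in (6) holds for $\mathcal R_S(k,n)/k$. ∎

### C. Upper Bound in Theorem 1

We use the following estimate, due to Lotz [14] and extended to singular sets by Basu and Lerario [15].

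**Tube estimate.** *Let $V\subset\mathbb R^N$ be the common zero set of $s$ polynomials of degree at most $r$ whose gradients are linearly independent on $V$. In any ball of radius $\rho$, the fraction of the volume within distance $h$ of $V$ is at most*
$$4\,(4Nrh/\rho)^s\,\big(1+(4r+1)h/\rho\big)^{N-s}.\tag{7}$$

Fix a real number $\Gamma'>\Gamma(S)$ and a neighborhood $U$ such that $\operatorname{Vol}(U_k)\le C_Ue^{k\Gamma'}$ for all $k\ge2$. Fix large integers $A$ and $J$. Let $T_0=\lceil A\log n\rceil$ and $T_0\le T<2T_0$. Limits below are taken as $n\to\infty$, uniformly in $T$.

Split the $T$ episodes into $b=\lfloor\sqrt T\rfloor$ consecutive blocks with lengths between $b$ and $2b$. Any factor $T^{O(b)}$ is then $e^{o(T)}=n^{o(1)}$. Let $M$ be the set of sequences whose transitions inside blocks lie in $U$, with no condition at the $b-1$ junctions. It is a manifold of dimension $N=Tp+bc$.

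Distances and balls in $\Lambda^T$ refer to the Fisher metric. Put
$$\sigma=3T/\sqrt n,\qquad\mathcal T=\{y\in M:\operatorname{dist}(y,S_T)<\sigma\}.$$
Our prior is the normalized volume on $\mathcal T$.

**Charts.** Let $\boldsymbol\theta\in S_T$, and let $X$ be the zero set of some of the blocks of equations in $\mathbf G$. Suppose that their Jacobian at $\boldsymbol\theta$ has least singular value at least $\tau$, where $\tau\le1$. Let $\rho\le\tau/C$. By Lemma 1(i) and the implicit function theorem, the part of $X$ within distance $\rho$ of $\boldsymbol\theta$ is covered by a chart
$$\phi(x)=\boldsymbol\theta+Ex+\psi(x),\qquad|x|\le2\rho .$$
Here $E$ is an isometry onto the tangent space for the Fisher norm at $\boldsymbol\theta$, and $\psi$ is normal to that space. Moreover
$$\psi(0)=0,\qquad\|\psi'(x)\|\le C|x|/\tau,\qquad\|\psi^{(j)}\|\le C_j\tau^{-2j}.$$

The chart distorts distances by a factor $1+O(\rho/\tau)$. If $\rho/\tau$ is at most a fixed negative power of $n$, it distorts volumes by a factor $1+o(1)$, since the dimension is $O(\log n)$. Near $S_T$, the manifold $M$ is such a zero set, with $\tau=C^{-b}=n^{-o(1)}$ by Lemma 1(ii).

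The next lemma uses Yomdin's idea [8] of replacing a smooth map by its Taylor polynomial.

**Lemma 4.** *Fix $\gamma>0$ and let $n^{-1/4}\le\epsilon\le n^{-\gamma}$. For every $y\in M$,*
$$\operatorname{Vol}\big(\mathcal T\cap\operatorname{Ball}(y,\epsilon)\big)\le e^{o(T)}\,v_N\epsilon^N(\sigma/\epsilon)^{(b-1)c}.$$

*Proof.* If the intersection is nonempty, some $\boldsymbol\theta^0\in S_T$ lies within $2\epsilon$ of $y$. Take the chart $\phi$ of $M$ at $\boldsymbol\theta^0$ with $\rho=5\epsilon$. For $c=0$ the chart already gives the claim, so assume $c\ge1$.

Let $g(x)\in\mathbb R^{(b-1)c}$ collect the junction equations at $\phi(x)$. Its derivatives of each fixed order are $n^{o(1)}$. Its Taylor polynomial $\tilde g$ of degree $r$ therefore approximates $g$ and $g'$ on the chart to within $n^{o(1)}\epsilon^r$.

Suppose that $\phi(x_0)\in S_T$ lies within $4\epsilon$ of $\boldsymbol\theta^0$. By Lemma 1(ii), $\mathbf G'$ has a right inverse of norm at most $C^T$ there. Applied to vectors supported on the junction equations, this inverse produces tangent vectors of $M$. So $g'(x_0)$ has least singular value at least $C^{-T}\ge n^{-C_A}$.

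By Sard's theorem, $\tilde g$ has a regular value $w$ with $|w|\le\epsilon^r$. Choose the constant $r$ so that $\gamma r>2C_A+2$. The quantitative inverse function theorem then gives a point of $V=\{\tilde g=w\}$ within $1/n$ of each such $x_0$.

Thus, in the chart, $\mathcal T\cap\operatorname{Ball}(y,\epsilon)$ lies within $3\sigma$ of $V$ and inside a ball of radius $(1+n^{-\gamma/2})\epsilon$. Apply (7) with $s=(b-1)c$. Since $(12Nr)^s=e^{o(T)}$ and $N\sigma/\epsilon\to0$, the claim follows. ∎

Well-conditioned orbit segments carry flat discs. This is the mechanism behind [7], [9], where such segments come from ergodic theory. We need them along every sequence, and we find them by a pigeonhole argument over scales.

**Lemma 5.** $\ \log\operatorname{Vol}(\mathcal T)\le T\Gamma'+CT/J+(b-1)c\log\sigma+o(T)$.

*Proof. Choosing a scale.* For $\boldsymbol\theta\in S_T$, let $\nu(t)$ be the number of singular values of $\mathbf G'(\boldsymbol\theta)$ below $e^{-t}$. Lemma 1(ii) gives $\int_0^\infty\nu(t)\,dt\le CT$. Put $t_j=2^{-j-3}\log n$ for $0\le j<J$. Since $\nu$ is nonincreasing, $\sum_jt_j\nu(t_j)\le2CT$. So some $t=t_j$ satisfies
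$$t\,\nu(t)\le2CT/J.\tag{8}$$
Put $\tau=e^{-t}$ and $\epsilon=\tau^2$. This $\epsilon$ is in the range of Lemma 4, with $\gamma=2^{-J-1}$.

*Cutting the sequence.* Merge consecutive blocks greedily into pieces. Extend the current piece as long as the Jacobian of its internal equations has least singular value at least $\tau$. For large $n$, a single block always qualifies. Let $u$ be the number of pieces.

For $i<u$, the $i$-th piece extended by one block supports a unit vector $w_i$, indexed by its internal equations, with $|\mathbf G'^\top w_i|<\tau$. The extended pieces with odd $i$ are disjoint. Their vectors $w_i$ are therefore orthonormal and have orthogonal images. The min-max principle gives $u-1\le2\nu(t)$. By (8),
$$\epsilon^{-(u-1)c}\le e^{CT/J}.\tag{9}$$

*Double counting.* Call the index $j$, together with the set of cuts, the *type* of $\boldsymbol\theta$. There are at most $J2^b=e^{o(T)}$ types. Fix a type that occurs, and let $\mathcal T'$ be the set of points of $M$ at distance less than $\sigma$ from a sequence of this type.

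Let $T_1,\dots,T_u$ be the lengths of the pieces, and put $X=\prod_iU_{T_i}\subseteq M$. This manifold has dimension $N'=Tp+uc$, and
$$\operatorname{Vol}(X)\le C_U^u\,e^{T\Gamma'}=e^{T\Gamma'+o(T)}.$$

At a sequence of the given type, $X$ has a chart with $\rho=\epsilon$ and $\rho/\tau=\tau$. Since $T\sigma/\epsilon\to0$, every $y'\in\mathcal T'$ satisfies
$$\operatorname{Vol}\big(X\cap\operatorname{Ball}(y',\epsilon)\big)\ge(1-o(1))\,v_{N'}\epsilon^{N'}.$$
Compute the measure of $\{(y',y)\in\mathcal T'\times X:\operatorname{dist}(y',y)<\epsilon\}$ in both orders, using Lemma 4 for the upper bound. This gives
$$\operatorname{Vol}(\mathcal T')\,v_{N'}\epsilon^{N'}\le e^{o(T)}\operatorname{Vol}(X)\,v_N\epsilon^N(\sigma/\epsilon)^{(b-1)c}.$$
We have $N-N'=(b-u)c$ and $v_N/v_{N'}\le2^{N-N'}=e^{o(T)}$. With (9) we obtain
$$\operatorname{Vol}(\mathcal T')\le e^{CT/J+o(T)}\,\sigma^{(b-1)c}\operatorname{Vol}(X).\tag{10}$$
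Summing over the types proves the lemma. ∎

*Proof of the upper bound.* Let $Q$ be the mixture over $\mathcal T$. Fix $\boldsymbol\theta\in S_T$, and take the chart $\phi$ of $M$ at $\boldsymbol\theta$ with $\rho=\sigma$.

Let $\ell$ be the log-likelihood of the $T$ episodes, and put $\xi=E^\top\nabla\ell(\boldsymbol\theta)/n$. Then $\mathbb E|\xi|^2=N/n$ and $\mathbb E|\xi|^4\le CT^2/n^2$. The truncated vector $\xi'=\xi\,\mathbf 1\{|\xi|\le T/\sqrt n\}$ therefore satisfies
$$n\,\mathbb E|\xi'|^2\ge N-C.$$

Let $\mathcal B$ be the Euclidean ball with center $\xi'$ and radius $\sqrt{N/n}$. For large $n$ we have $\phi(\mathcal B)\subset\mathcal T$. Taylor's formula gives, for $|x|\le\sigma$,
$$\ell(\phi(x))-\ell(\boldsymbol\theta)=n\,\xi^\top x-\tfrac n2|x|^2+\mathrm{rem}(x),\qquad\mathbb E\sup_x|\mathrm{rem}(x)|\le n^{-1/2+o(1)}.$$
Indeed, the gradient and the centered Hessian of $\ell$ have expected norm $O(\sqrt{nT})$, the third derivative has an envelope of mean $O(nT)$, and $|\psi(x)|\le n^{o(1)}\sigma^2$.

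The average of $n\xi^\top x-\frac n2|x|^2$ over $\mathcal B$ is at least $\frac n2|\xi'|^2-\frac N2$, whose expectation is at least $-C$. Restrict the mixture integral to $\phi(\mathcal B)$ and apply Jensen's inequality. We get
$$\begin{aligned}D_{\rm KL}(P^n_{\boldsymbol\theta}\|Q)&\le\log\operatorname{Vol}(\mathcal T)-\log\big(v_N(N/n)^{N/2}\big)+C\\&=\log\operatorname{Vol}(\mathcal T)+\frac N2\log\frac n{2\pi e}+O(\log N).\end{aligned}$$
Insert Lemma 5, together with $N=Tp+bc$ and $\log\sigma=-\frac12\log n+O(\log T)$. The cost of the extra dimensions at the junctions cancels, and we are left with
$$\frac{\mathcal R_S(T,n)}T\le\frac p2\log\frac n{2\pi e}+\Gamma'+\frac c{2A}+\frac CJ+o(1).$$

Every $k\ge T_0$ is a sum of integers in $[T_0,2T_0)$, so the same bound holds for $\mathcal R_S(k,n)/k$. Finally let $A,J\to\infty$ and $\Gamma'\downarrow\Gamma(S)$. ∎

### D. Several Sheets

Suppose that there are $s$ sheets. A *pattern* $\mathbf a$ assigns a sheet to each transition. For a fixed pattern, Lemmas 1–4, inequality (10) and the likelihood expansion hold with constants independent of the pattern. By Lemma 1(iii) and Assumption 2, the parts of $U_k$ belonging to different patterns overlap in null sets.

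For the upper bound, construct $\mathcal T_{\mathbf a}$ for each pattern, and use as prior the normalized sum of their volume measures. For a fixed set of cuts,
$$\sum_{\mathbf a}\operatorname{Vol}(X_{\mathbf a})\le s^b\prod_i\operatorname{Vol}(U_{T_i}).$$
Summing (10) over patterns and types gives Lemma 5 for $\sum_{\mathbf a}\operatorname{Vol}(\mathcal T_{\mathbf a})$. The rest of Part C is unchanged.

For the lower bound, we condition on $\mathbf a$ as well as on $B$ in Steps 2 and 3. This costs at most an additional $H(\mathbf a\mid B)$. Call a transition *ambiguous* if it lies within $2\sqrt d\,\epsilon$ of the closures of two of the sets $U^{0,a}$. The box determines the sheet at every other transition. Hence $H(\mathbf a\mid B)$ is at most $\log s$ times the expected number of ambiguous transitions.

For a given $\theta$, consider the $\mathcal H^p$-measure of its ambiguous successors in the closure of $U^0$. It is upper semicontinuous in $\theta$, and by Assumption 2 it decreases to zero with $\epsilon$. By Dini's theorem it is bounded by some $\beta(\epsilon)\to0$, uniformly in $\theta$. Lemma 1(iii) then bounds the volume of the sequences with at least $\eta k$ ambiguous transitions by $C^k\beta(\epsilon)^{\eta k}$.

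Choose $\epsilon$, independently of $U$, so that this is at most $e^{k(\Gamma(S)-2)}$. Along a subsequence attaining the upper limit in Definition 2, we eventually have $\operatorname{Vol}(U_k)\ge e^{k(\Gamma(S)-1)}$. On this subsequence,
$$H(\mathbf a\mid B)\le(\eta+o(1))\,k\log s.$$
So (6) holds with $(3+\log s)\eta$ in place of $3\eta$. This completes the proof of Theorem 1. ∎

### E. Proofs of the Propositions

*Proof of Proposition 1.* Let $N_k(\delta)$ be the largest size of a subset of $S_k$ that is $\delta$-separated in the distance $\max_l|\theta_l-\theta'_l|$. By definition,
$$h_{\rm top}(f)=\sup_{\delta>0}\limsup_{k\to\infty}\frac1k\log N_k(\delta).$$

A largest separated set is also a $\delta$-cover. The uniform mixture over it has regret at most $\log N_k(\delta)+Ckn\delta^2$. Letting $k\to\infty$ and then $\delta\to0$ gives the upper bound.

For the lower bound, draw $\boldsymbol\theta$ uniformly from the separated set. A box of side $\epsilon<\delta/\sqrt d$ determines $\boldsymbol\theta$. The argument for (4) applies to this prior and gives $\mathcal R_S(k,n)\ge\log N_k(\delta)-\eta k$ for large $n$, uniformly in $k$. ∎

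*Proof of Proposition 2.* We use the classical oscillating example for volume growth (see [8]). On $[-2,-1]\cup[0,1]$ define
$$f(\theta)=\begin{cases}(\theta+2)^{2r+1}\sin^2\dfrac1{\theta+2},&-2<\theta\le-1,\\[2mm]2\theta/(1+\theta),&0\le\theta\le1,\end{cases}$$
with $f(-2)=0$. This map extends to a $C^r$ function on a neighborhood of its domain. Let $S$ be its graph. The image of $f$ lies in $[0,1]$, on which $f$ is an interval homeomorphism. Hence $h_{\rm top}(f)=0$, and Proposition 1 gives $\bar{\mathcal R}_S(n)=0$.

On $[-2,-1]$, the function $f$ has at least a constant multiple of $2^{k/(2r+1)}$ bumps of height at least $2^{-(k-2)}$, for large $k$. As $\theta_1$ crosses one of them, $\theta_k$ rises from $0$ to at least $1/2$. Each such bump adds at least $1/2$ to the length of $S_k$. Therefore $\Gamma(S)\ge(\log2)/(2r+1)$. ∎

*Proof of Proposition 3.* For each $T\ge1$, treat $T$ consecutive episodes as one letter of a finite alphabet, and let $Q_T$ be the Krichevsky–Trofimov predictor [16] on these letters. On every data sequence, its loss exceeds that of any fixed, strictly positive i.i.d. law on letters by $O(\log k)$. An incomplete last letter costs $O(1)$.

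Put $Q=\sum_{T\ge1}2^{-T}Q_T$. Compare it with a strictly positive, nearly minimax law for $S_T$, repeated independently. This shows that the upper limit in the statement is at most $\mathcal R_S(T,n)/T$, for every $T$. Take the infimum over $T$. The reverse inequality follows from Definition 1. ∎
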